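# β-ensembles with a logarithmic singularity: total variation and contiguity at the origin and at the soft edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ levels with weight $|\lambda|^{\alpha\beta}e^{-\beta NV(\lambda)}$, for any $\beta>0$ and $\alpha>-1/\beta$. The potential $V$ is a regular one-cut polynomial whose Dyson density is positive at the origin. The unfolded levels in a window at the singularity, or at a soft edge, approach the Hua–Pickrell or Airy$_\beta$ process in total variation if and only if the window holds $o(N)$ levels. The error is at most a power of the fraction of levels in the window. On average, the same bound holds given the whole spectrum outside a fixed neighbourhood. On macroscopic windows that stay away from the other edges and from the singularity (unless centred there), the finite and limiting laws remain mutually contiguous.

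## 1. Introduction and basic relations

The distribution

$$P_N(d\lambda)=\frac1{Z_N}\prod_{i=1}^N|\lambda_i|^{\alpha\beta}e^{-\beta NV(\lambda_i)}d\lambda_i\prod_{i<j}|\lambda_i-\lambda_j|^\beta \tag{1}$$

describes invariant random matrices with a determinant in the weight, as they occur in models of Dirac spectra and of mesoscopic conductors. For $\beta=2$, Kanzieper and Freilikher [1] derived an asymptotic Schrödinger equation for the associated orthogonal functions. They concluded that the correlations at the origin, in the bulk and at the soft edge are fixed by the Dyson density and by $\alpha$.

The Bessel law at the origin had been found for integer $\alpha$ in [2], and was proved for $\alpha>-1/2$ in [3]. For general $\beta$ the limits are the Sine$_\beta$, Airy$_\beta$ and Hua–Pickrell processes [4–6]. Universality of the first two is known [7–11]. Riabov [12, Theorem 2.13] has recently stated universality of the third for locally $C^2$ potentials, with the proof in a companion paper.

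These are weak limit theorems, which test boundedly many levels against continuous functions. On growing windows there are Wasserstein bounds for level counts at $\beta=2$ [13, 14] and an approximate coupling of the circular ensemble with Sine$_\beta$ [15]. Decay of correlations and tail triviality of Sine$_\beta$ are treated in [16, 17].

Our purpose is to find how much of the spectrum is universal when *every* measurable statistic is allowed. We know of no earlier answer at the singularity or at the edge.

Let $V$ be a polynomial of even degree with positive leading coefficient, and let $\rho$ be its Dyson (equilibrium) density. We call $V$ *regular* if

$$\begin{gathered}\rho(\lambda)=\pi^{-1}S(\lambda)\sqrt{(\lambda-a)(b-\lambda)},\qquad a<0<b,\qquad S>0\text{ on }[a,b],\\ \zeta(\lambda):=V(\lambda)-\int\log|\lambda-s|\rho(s)\,ds-\text{const}\end{gathered}\tag{2}$$

and $\zeta$ vanishes on $[a,b]$ and is positive elsewhere. The *height* is $h(\lambda)=\#\{\lambda_i\le\lambda\}-N\int_{-\infty}^\lambda\rho$. In terms of it, the density (1) is proportional to

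$$\prod_i|\lambda_i|^{\alpha\beta}e^{-\beta N\zeta(\lambda_i)}\exp\Big(\frac\beta2\iint_{\ne}\log|\lambda-\lambda'|\,dh\,dh\Big).\tag{3}$$

We unfold the spectrum around $E\in[a,b]$ as follows.

* For $a<E<b$, put $F(\lambda)=\int_E^\lambda\rho$, $\tau=1$ and $I_\ell=[-\ell,\ell]$.
* For $E=a$, put $F=(\frac{3\pi}2\int_a^\lambda\rho)^{2/3}$ for $\lambda\ge a$ and $F=-(\frac32\zeta)^{2/3}$ for $\lambda<a$. This function is analytic at $a$. Put $\tau=2/3$ and $I_\ell=(-\infty,\ell]$. The edge $b$ is treated by reflection.

Let $P_{N,\ell}$ be the law of the points $N^\tau F(\lambda_i)$ that lie in $N^\tau I_\ell$. For $\ell\ge N^{-\tau}$ their number is of order $N\ell^{1/\tau}$. Let $\ell_*$ be the supremum of those $\ell$ for which $F^{-1}(I_\ell)$ contains none of $a,b,0$ other than $E$. The point $0$ is disregarded here if $\alpha=0$.

The limit process $\Pi$ is defined as follows.

* At $E=0$ it is the Hua–Pickrell process with parameters $(\beta,\alpha\beta/2)$ and unit asymptotic density. For $\beta=2$ this is the Bessel process of [1–3].
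* At other interior points it is Sine$_\beta$ with unit density.
* At the edges it is the spectrum of the stochastic Airy operator.

We write $\Pi_{N,\ell}$ for the law of its restriction to $N^\tau I_\ell$.

**Theorem.** *Let $\beta>0$, $\alpha>-1/\beta$, let $V$ be regular, and let $E\in[a,b]$.*

*(i) Fix $0<\ell_1<u_0<\ell_*$, and let $\mathcal G$ be generated by the levels with $F(\lambda_i)\notin I_{u_0}$. There are $C,\theta>0$ such that, for all $N$ and $0<\ell\le\ell_1$,*

$$d_{TV}(P_{N,\ell},\Pi_{N,\ell})\le\mathbb E\,d_{TV}\big(P_{N,\ell}(\cdot\,|\mathcal G),\Pi_{N,\ell}\big)\le C(\ell+N^{-1})^\theta .$$

*(ii) For fixed $\ell\in(0,\ell_*)$ the two laws are mutually contiguous: $P_{N,\ell}(\mathcal E_N)\to0$ if and only if $\Pi_{N,\ell}(\mathcal E_N)\to0$, for any events $\mathcal E_N$.*

*(iii) For fixed $\ell\in(0,\ell_*)$, $\liminf_N d_{TV}(P_{N,\ell},\Pi_{N,\ell})>0$.*

By (i), windows of $o(N)$ levels at the origin, at both edges and at finitely many bulk points are jointly close in total variation to *independent* limit processes. By (ii), when $\alpha=0$ the lowest $(1-\epsilon)N$ unfolded levels are contiguous to the first $(1-\epsilon)N$ Airy$_\beta$ points.

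The proof borrows several ideas. Freezing distant levels comes from [7, 8], and changes of variables from [10, 11, 19]. The log-supermodularity of ordered levels is noted in [20]. Step 5 below is a finite-difference form of the Helffer–Sjöstrand representation used in [8]. The logarithmic cut-off in Step 1 is that of Mermin and Wagner, and vector fields vanishing at the singularity also appear in [12].

We shall need two standard relations. Write $v[\lambda,s]=(v(\lambda)-v(s))/(\lambda-s)$ and $\Xi v=\int v[\cdot,s]\rho(s)ds-vV'$. If $f$ is smooth, and analytic near $a$ and $b$, then on a neighbourhood of $[a,b]$

$$v(\lambda)=\frac1{\pi S(\lambda)}\int_a^b\frac{f[\lambda,s]\,ds}{\sqrt{(s-a)(b-s)}}\quad\text{solves}\quad\Xi v=-f+\text{const}\tag{4}$$

(see [19, Lemma 3.3]). We cut $v$ off smoothly outside that neighbourhood.

If $v(0)=0$, the first variation of the logarithm of (1) under $\lambda\mapsto\lambda+v/N$, Jacobian included, is

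$$\begin{aligned}\mathcal Y(v)&=\frac1N\sum_i\big(v'(\lambda_i)+\alpha\beta v[\lambda_i,0]\big)+\frac\beta N\sum_{i<j}v[\lambda_i,\lambda_j]-\beta\sum_i(vV')(\lambda_i)\\&=\beta\int\Xi v\,dh+\frac\beta{2N}\iint v[\cdot,\cdot]\,dh\,dh+\frac1N\sum_i\Big((1-\tfrac\beta2)v'(\lambda_i)+\alpha\beta v[\lambda_i,0]\Big).\end{aligned}\tag{5}$$

We use (5) as the definition of $\mathcal Y(v)$ for all $v$. Finally, put $\mathcal C(z)=\int h(\lambda)\,d\lambda/(\lambda-z)$, so that $\mathcal C'(z)=\int dh/(\lambda-z)$.

## 2. Comparison of two unfolded gases

Throughout, $N$ is large and the positive constants $C,c$ may change from line to line. Call a configuration *$K$-regular* if $\sup|h|\le K$, all gaps exceed $e^{-K}$, and all levels are within $N^{-3/5}$ of $[a,b]$.

**Lemma 1.** *For each $\epsilon>0$ there is $c>0$ such that the configuration is $N^\epsilon$-regular with probability at least $1-e^{-N^c}$.*

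*Proof.* First let $\alpha=0$. The conditional density of one unordered level, given the others, is proportional to $|Qe^{-NV}|^\beta$ for a polynomial $Q$ of degree less than $N$. Normalize $\max_{[a,b]}|Qe^{-NV}|=1$.

The maximum principle gives $|Q(z)|\le\exp N(\int\log|z-s|\rho\,ds+\text{const})$, with the constant of (2). Hence $|Qe^{-NV}|\le e^{-N\zeta}$ on $\mathbb R$. The potential of $\rho$ is Lipschitz on $\mathbb C$, so Cauchy's estimate gives $|(Qe^{-NV})'|\le CN$ on $[a,b]$. The conditional density is therefore at most $CNe^{-\beta N\zeta}$. This gives the bound on gaps.

The other two bounds follow from [8, Theorem 2.4]. It states that, for each $\xi>0$ and off an event of probability $e^{-N^c}$, the $k$-th level is within $N^{-2/3+\xi}\min(k,N+1-k)^{-1/3}$ of the $k/N$-quantile of $\rho$.

Still for $\alpha=0$, we claim that for each $t>-1$

$$\mathbb E\exp\Big(t\int\log|\lambda|\,dh\Big)\le e^{C\log^2N}.\tag{6}$$

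Write $\log|\lambda|=f_1+f_2+f_3$. Here $f_2=\log(|\lambda-iN^{-2}|/|\lambda-i\eta_0|)$, and $f_3\in C_c^\infty$ equals $\log|\lambda-i\eta_0|$ near $[a,b]$.

* For $t>-1$ we have $\int(e^{tf_1}-1)_+e^{-\beta N\zeta}\le CN^{-2}$. The density bound, applied to one level after another, gives $\mathbb Ee^{t\int f_1dh}\le C$.
* By [18, Theorem 1.1], $\|\mathcal C'(i\eta)\|_{L^q}\le C\sqrt q/\eta+Cq$ for small $\eta$ and all $q\ge1$. Thus $\|\int f_2dh\|_{L^q}\le C\sqrt q\log N+Cq\eta_0$. Any prescribed exponential moment of $\int f_2dh$ is then at most $e^{C\log^2N}$, if $\eta_0$ is small.
* By [19, Corollary 4.5], each exponential moment of $\int f_3dh$ is bounded in $N$.

Hölder's inequality gives (6). Using (6) with a small exponent of the opposite sign, it also bounds the left side of (6) below by $e^{-C\log^2N}$. Now choose $p>1$ with $p\alpha\beta>-1$. An event of probability $q$ at $\alpha=0$ has probability at most $e^{C\log^2N}q^{1-1/p}$ under (1). ∎

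**Normal form.** Consider (1) with $N'\ge N$ levels, and put $r=(N/N')^\tau$ and $u=F(\lambda)/r$. Let $\mathcal U=(-u_0,u_0)$ in the interior and $\mathcal U=(-N^{-1/2},u_0)$ at the edge. Outside the relevant range we modify $F$ to a smooth diffeomorphism of $\mathbb R$ that is affine near infinity. From now on $\mathcal G$ denotes the points outside $\mathcal U$. At the edge, regular configurations have no points to the left of $\mathcal U$.

On $\mathcal U$ we have $dh=\sum\delta_{u_i}-N\sigma\,du$, where $\sigma=1$ in the interior and $\sigma=\pi^{-1}\sqrt{u_+}$ at the edge. The function $\log F^{-1}[\cdot,\cdot]$ is smooth. So (3) and integration by parts show that, given $\mathcal G$, the points in $\mathcal U$ have density proportional to

$$\begin{gathered}\prod_iw(u_i)\exp\Big(\frac\beta2\iint_{\ne}\log|u-u'|\,dh\,dh+\Phi(h)\Big),\\ \Phi(h)=r^2\iint k(ru,ru')h(u)h(u')\,du\,du'+r\int l(ru)h(u)\,du.\end{gathered}\tag{7}$$

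The functions $k$ (symmetric) and $l$ are smooth and do not depend on $N$ or $r$. The weight is $w=|u|^{\alpha\beta}$ at the origin, $w=1$ at other interior points, and $w=\exp(-\frac23\beta Nu_-^{3/2})$ at the edge. We call such a system, satisfying Lemma 1, a *gas*.

A configuration is *$A$-tame* if, for some constant $\bar h$ and all $u,u'$,

$$\Big|\int_u^{u'}(h-\bar h)\Big|\le A|u-u'|^{3/4}(1+|u|+|u'|)^{1/2}.\tag{8}$$

Put $p_A=P(\text{not $A$-tame}\mid\mathcal G)$ and $\kappa=10^{-3}$.

**Proposition 2.** *Let $P,\tilde P$ be two gases with the same $N$, $\sigma$, $w$ and $\mathcal U$, and fix $\ell_1<u_0$. There are $C,c>0$, independent of $r$ and $\tilde r$, with the following property once $N$ is large in terms of $\min(r,\tilde r)$. Let $N^{-\kappa}\le\ell\le\ell_1$ and $A\ge1$. For values of $\mathcal G,\tilde{\mathcal G}$ outside sets of probability $1/N$, every event $\mathcal E$ determined by the points in $I_\ell$ satisfies*

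$$P(\mathcal E|\mathcal G)\le e^s\tilde P(\mathcal E|\tilde{\mathcal G})+C(p_A+\tilde p_A)+Ce^{Cs}N^{-c},\qquad s=C(A^2\ell^{1/8}+\ell^c).$$

*Proof.* We may assume $s\le\log N$. Fix $\varsigma\in(1,2]$ with $\varsigma^3\ell_1\le u_0$. Fix a smooth even cut-off $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-\varsigma,\varsigma]$. Put

$$\delta=\varsigma^2\ell_1^{5/6}\ell^{1/6},\qquad d_j=N^{-(j+1)\kappa}\ (j=1,2,3),\qquad K=N^\epsilon,\qquad K_1=N^{\epsilon_1}.$$

The exponent $\epsilon\le\kappa/10$ is fixed in Step 5. By Lemma 1, $K/10$-regularity fails with probability at most $e^{-3N^{c_0}}$ for some $c_0>0$. We take $\epsilon_1=\min(\epsilon,c_0)/4$.

Discard the values of $\mathcal G,\tilde{\mathcal G}$ given which $K/10$-regularity fails with probability above $e^{-2N^{c_0}}$, or $K_1$-regularity fails with probability above $1/N$. All probabilities below are conditional on the remaining values.

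Let $\Lambda f(u)=\mathrm{p.v.}\int f'(s)\,ds/(u-s)$. Let $\Omega=(\omega_-,\omega_+)$ be $(-\delta,\delta)$ in the interior and $(0,\delta)$ at the edge. Put $H=h$ outside $\Omega$, except that $H=0$ for $u\le0$ at the edge. Inside $\Omega$ put

$$H(u)=\int_{\Omega^c}\mathcal P(u,s)H(s)\,ds,\qquad\mathcal P(u,s)=\frac1{\pi|s-u|}\sqrt{\frac{(u-\omega_-)(\omega_+-u)}{(s-\omega_-)(s-\omega_+)}}.\tag{9}$$

This is the classical Poisson kernel of $\Lambda$. It has mass one, and $\Lambda H=0$ in $\Omega$.

**Step 1. Matching the phases (interior only).** On $\mathcal U$ write $h(u)=\#\{u_i\le u\}-q-Nu$, and put $M=q+H(0)$. This number depends only on the points outside $\Omega$. We show that $M$ is spread out modulo one.

Choose a smooth $v\ge0$, supported in $\mathcal U\setminus\{0\}$, as follows. For small $\delta$ take $v=v_0(\log|u|/\log\delta)$, where $v_0$ is supported in $[\frac12,\frac32]$ and equals $1$ near $1$. Otherwise take a narrow bump of fixed shape just to the right of $\delta$. In both cases

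$$b_v=\int_{\Omega^c}\mathcal P(0,s)v(s)\,ds\asymp1,\qquad \sigma_v=\beta\int v\Lambda v-2r^2\iint k(ru,ru')v(u)v(u')\asymp\frac1{\log(C/\delta)}.$$

Indeed, $\int v\Lambda v=\frac12\iint v[\cdot,\cdot]^2$ has this order, while the term with $k$ is $O(\|v\|_1^2)$.

Let $\mathcal D=N^{-1}\sum v(u_i)\partial_i$. Integration by parts in (7) gives $\mathbb E[\mathcal D\Theta]=\mathbb E[X\Theta]$ for smooth $\Theta$, with $|X|\le N^C$. The computation behind (5) shows that, on $K$-regular configurations, $X=X_1+O(N^{-1/2})$, where

$$X_1=\text{const}+\int h(u)\Big(2r^2\!\int k(ru,ru')v(u')\,du'-\beta\Lambda v(u)\Big)du .$$

Let $\bar M$ be $M$ with the kernel cut off smoothly within $N^{-1/10}$ of $\pm\delta$. We have $\mathcal Dh=-v\,du-N^{-1}v\,dh$. So, on the same configurations,

$$|M-\bar M|\le N^{-1/30},\qquad\mathcal D\bar M=-b_v+O(N^{-1/2}),\qquad\mathcal DX_1=\sigma_v+O(N^{-1/2}).$$

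Let $|\xi|\le2\pi N^{1/100}$. The function $\varphi(t)=\mathbb Ee^{i\xi\bar M+itX_1}$ then satisfies $\varphi'=(\xi b_v-t\sigma_v)\varphi+O(N^{-1/3})$ between $0$ and $\xi b_v/\sigma_v$. Integrating over this range gives

$$\mathbb Ee^{i\xi M}=e^{-\xi^2b_v^2/2\sigma_v}\,\mathbb Ee^{i\xi(\bar M+b_vX_1/\sigma_v)}+O(N^{1/100-1/30}).$$

Add to $M$, modulo one, an independent variable whose density is the Fejér kernel of degree $\lfloor N^{1/100}\rfloor$. By the last formula, the density of the sum is within $CN^{-1/75}$ of a mixture of translates of a periodized Gaussian of variance $b_v^2/\sigma_v$. Its logarithm is therefore bounded in absolute value by $C\ell^c$.

Sample the first gas and its noise. Then sample the second gas and its noise, conditioned to give the same sum modulo one. The law of the second gas now has density at most $e^{C\ell^c}$ with respect to $\tilde P$. With probability $1-O(N^{-c})$ the fractional parts satisfy

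$$|\omega|\le2N^{-1/200},\qquad\omega:=\{M\}-\{\tilde M\}.$$

At the edge we sample the gases independently and put $\omega=0$.

**Step 2. Freezing and transport.** Label the points in increasing order.

* In the interior, let $y_\pm$ be the points with labels $\lfloor M\rfloor\pm\lfloor N(\delta-d_3)\rfloor$, and put $J=(y_-,y_+)$.
* At the edge, let $y_+$ be the point with label $\lfloor N\int_0^{\delta-d_3}\sigma\rfloor$, and put $J=(-N^{-1/2},y_+)$.

Freeze all points outside $J$, and do the same in the second gas. Both gases have equally many free points. Since $M$ is determined outside $\Omega$, the free points still have the density (7). Call their law $\mu$. Let $d=d(u)$ be the distance to the nearest frozen endpoint.

Call the frozen data *good* if $|\omega|\le2N^{-1/200}$ and, in each gas, conditionally on these data:

* $K_1$-regularity and $A$-tameness each fail with probability at most $1/20$;
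* $K/10$-regularity fails with probability at most $e^{-N^{c_0}}$.

By Markov's inequality the data are good outside probability $C(p_A+\tilde p_A+N^{-c})$. Fix good data.

Put $\psi_*=H-H(0)-\tilde H+\tilde H(0)$ and $c_\pm=N\int_{y_\pm}^{\tilde y_\pm}\sigma$. Counting labels gives

$$c_\pm=h(y_\pm)-\tilde h(\tilde y_\pm)+b_0,\qquad b_0=\omega-H(0)+\tilde H(0).\tag{10}$$

Let $\psi_0$ equal $\psi_*$ at distance more than $4d_3$ from the frozen ends $\pm\delta$ of $\Omega$. Let it equal $c_\pm$ within $2d_3$ of them and beyond, and interpolate in between with a cut-off at scale $d_3$. At the edge, $\psi_0=0$ for $u\le0$. Put

$$\psi_1=\psi_*\chi(u/\ell),\qquad\psi=\psi_0-\psi_1,\qquad N\int_u^{Tu}\sigma=\psi(u),$$

with $T=\mathrm{id}$ where $\psi=0$. By (9), $|\psi^{(j)}|\le CK_1d_3^{-j}$ for $j\le4$, so $\|T-\mathrm{id}\|_{C^4}\le N^{-9/10}$. Thus $T$ maps $J$ diffeomorphically onto $\tilde J$ and *is the identity on the window*. Let $\tilde\mu$ be the law of the free points of the second gas, pulled back by $T$. On $J$ we have $\tilde h\circ T=h-\psi+b_0$.

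**Step 3. The likelihood ratio.** Let $\nu$ be the restriction of $dh$ to $J$, and let $U(u)=\int_{J^c}\log|u-s|\,dh(s)$. Then $|U^{(j)}|\le CK_1d^{-j}$ for $j=1,2$. Let $B$ be the set of free configurations with $\sup_J|h|\le K$. It confines each ordered point to an interval.

Insert $\tilde\nu=T_*(\nu-\psi'du)$ in (7). The terms containing $\log T[\cdot,\cdot]$, $\log T'$ or $\log(w\circ T/w)$ are constant on $B$ up to $O(N^{-1/2})$, by integration by parts. Hence, on $B$,

$$\log\frac{d\tilde\mu}{d\mu}=\text{const}+\beta\int g\,d\nu+\Psi+O(N^{-1/2}),$$

where

$$g=\tilde U\circ T-U-\int\log|\cdot-s|\,\psi_0'(s)\,ds,\qquad\Psi=\tilde\Phi(\tilde h)-\Phi(h)-\beta\int_Jh\,\Lambda\psi_1 .$$

The choice of $\psi_0$ makes $g'$ small away from the endpoints. To see this, let $f_0$ be the function with $df_0=1_{J^c}dh-1_{\tilde J^c}d\tilde h+\psi_0'du$ and $f_0(-\infty)=b_0$. For $d\ge5d_3$ we have $g'=-\Lambda f_0+O(N^{-1/2})$.

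By (10), $f_0-(H-\tilde H+b_0)$ vanishes outside $\bar\Omega$. It is $O(K_1)$ within $4d_3$ of the frozen ends, and equals $-\omega$ in the rest of $\Omega$. Since $\Lambda(H-\tilde H)=0$ in $\Omega$,

$$|g'|\le C\big(K_1d_3d^{-2}+|\omega|d^{-1}+N^{-1/2}\big)\qquad(u\in\Omega,\ d\ge5d_3).$$

For $d\le5d_3$, the bounds on $U$, $\tilde U$ and $\psi_0$ give $|g'|\le CK_1/d$. At the edge, on $(-N^{-1/2},0)$, we have $|g'|\le N^{1/10}|u|^{-1/2}$.

Near each frozen endpoint define $g_\pm$ by $g_\pm'=g'\chi(d/d_2)$, with $g_\pm=0$ for $d\ge2d_2$. Put $G_\pm=\beta\sum_ig_\pm(u_i)$ and $G=G_++G_-$, where $G_-=0$ at the edge. One more integration by parts gives

$$\log\frac{d\tilde\mu}{d\mu}=\text{const}+G+\Psi+O(N^{-c})\ \text{ on }B,\qquad|g_\pm'|\le\frac{CK_1}d.\tag{11}$$

The poles of $U'$ and $(\tilde U\circ T)'$ at the endpoint cancel, and the other frozen points are at distance at least $ce^{-K_1}$. So $|g'_\pm|\le CNe^{K_1}$ for $N^{-1}\geq d\ge e^{-2K_1}$, and $|g'_\pm|\le CN(e^{K_1}+|\log d|)$ for smaller $d$. Using (11) for $d\ge e^{-2K_1}$ we get $\int|g_\pm'|\le CK_1^2$. Consequently

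$$|G_\pm|\le N^C,\qquad|G-\text{const}|\le CK_1^2\sup_J|h|.\tag{12}$$

**Step 4. The term $\Psi$, and an interpolation.** Some completion of the frozen data is tame. We may therefore fix $\bar h$ from those data, with $\bar h=0$ at the edge, at the cost of replacing $A$ by $CA$. Integrate by parts in (9), using the primitive of $h-\bar h$ that starts at $\pm\delta$. This gives

$$|H-\bar h|\le CA\,(\delta-|u|)^{-1/4}\ \text{ in }\Omega,\qquad|\psi_*^{(j)}(u)|\le CA\delta^{-3/4}|u|^{1/2-j}\quad(0<|u|\le\varsigma\ell,\ j\le3).$$

The first bound holds in both gases. With $\tilde h\circ T=h-\psi+b_0$, it shows that on $B$, if either of $h,\tilde h$ is $A$-tame, then both are $CA$-tame. The second bound gives, by scaling,

$$|(\Lambda\psi_1)^{(j)}(u)|\le CA\delta^{-3/4}|u|^{-1/2-j}(1+|u|/\ell)^{-3/2},\qquad j=0,1.$$

On such configurations (8) therefore yields $|\int_J(h-\bar h)\Lambda\psi_1|\le CA^2\delta^{-3/4}\ell^{1/4}$.

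Since $h$ vanishes for $|u|\ge C/r$, (8) also gives $|\bar h|\le CAr^{-1/4}$, and then $|\Phi(h)-\Phi(h1_{J^c})|\le CA^2r^{1/2}\delta^{3/4}$. The same holds for $\tilde\Phi$. Altogether, on these configurations,

$$|\Psi-\text{const}|\le CA^2\ell^{1/8}.\tag{13}$$

At a frozen endpoint $y$, call the $n=\lfloor N\sigma(y)d_1\rfloor$ nearest free points the *layer*. Let $\mathcal F$ be generated by the free points outside the layers. On $B$ the window is $\mathcal F$-measurable. Moving the layer points within $B$ changes $\Phi$ and $\Psi$ by at most $CK^2d_1$. So, up to this error, they equal $\mathcal F$-measurable functions $\Phi_0$ and $\Psi_0$.

Let $B'\in\mathcal F$ be the event that $\Psi_0$ satisfies (13), with this error added to the right side. Then $\mu(B\cap B')\ge1-\mu(h\text{ not $A$-tame})-e^{-N^{c_0}}$, and likewise for $\tilde\mu$ and $\tilde h$. Define probability measures

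$$d\mu_t\propto1_{B\cap B'}\,e^{\Phi_0-\Phi+tG}\,d\mu,\qquad0\le t\le1.$$

The density of $\mu_0$ with respect to $\mu(\cdot|B\cap B')$ is $1+O(N^{-c})$. By (11), the logarithm of the density of $\mu_1$ with respect to $\tilde\mu(\cdot|B\cap B')$ is $O(A^2\ell^{1/8}+N^{-c})$. It now suffices to prove

$$\Big|\frac d{dt}\mu_t(\mathcal E)\Big|=|\mathrm{Cov}_t(1_{\mathcal E},G)|\le N^{-c}\qquad(\mathcal E\in\mathcal F).\tag{14}$$

Indeed, (14) bounds $\mu(\mathcal E|B\cap B')$ by $e^{CA^2\ell^{1/8}}\tilde\mu(\mathcal E|B\cap B')+Ce^{Cs}N^{-c}$. If $x\le1$ and $x\le x'/(1-p)$, then $x\le x'+p$. So removing the conditioning costs only the $\mu$- and $\tilde\mu$-probabilities of $(B\cap B')^c$. Averaging over the coupling of Step 1 gives the proposition.

The measures $\mu_t$ are rigid. Their densities are proportional to $\mu_0^{1-t}\mu_1^t$. On $\{\sup_J|h|\le CK_1\}$, which has probability at least $e^{-Cs}/2$ under $\mu_0$ and $\mu_1$, (12) bounds the oscillation of $G$ by $CK_1^3$. The normalizing constant is thus at least $e^{-CK_1^3-Cs}/4$. Hölder's inequality and $3\epsilon_1<c_0$ give

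$$\mu_t\big(\sup\nolimits_J|h|>K/2\big)\le e^{-N^c}.\tag{15}$$

**Step 5. Screening of the layers.** Fix one frozen endpoint $y$, and use the coordinate $x=N\sigma(y)d$. Let $x_1<\dots<x_n$ be the layer, and let $z=(x_j)_{j>n}$ be all other free points. We prove that $\mathbb E_t[G_\pm|z]$ is within $N^{-c}$ of a constant, outside probability $e^{-N^c}$. With (12), this implies (14).

In these units the background density $\hat\sigma$ of $J$ is at most $1$. On $(0,4n)$ it is at least $1/2$ and satisfies $|\hat\sigma'|\le1/n$. On $B$, the counting function of the $x_i$ is within $2K$ of $\int_0^x\hat\sigma$. Given $z$, the layer has the density

$$\prod_{i\le n}e^{-\beta W_t(x_i)}\prod_{i\le n,\ j>i}(x_j-x_i)^\beta\tag{16}$$

restricted to $B$. Here $W_t=W-tg_\pm-\beta^{-1}\log w$ and $W=N\int_J\log|\cdot-s|\sigma\,ds-U$. We claim that, for $0<x\le2n$,

$$W_t''\ge\frac c{x^2}+\frac c{x+K},\qquad\Big|W_t'(x)-\mathrm{p.v.}\!\int\frac{\hat\sigma(s)\,ds}{x-s}\Big|\le C\ \text{ if }x\ge K.\tag{17}$$

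The second bound follows from $|U'|+|g_\pm'|\le CK_1/x$.

For the first, return briefly to the variable $u$. The second derivative of $W$ is at least $\sum_j(u-y_j)^{-2}-CN/\delta$, where the sum is over the frozen points in $\mathcal U$. By regularity this sum gives the right side of (17), which in the variable $u$ exceeds $cN\sqrt\delta/d_1\gg N/\delta$. The same holds for $\tilde W$. It holds for $\tilde W\circ T$ too, because $|\tilde W'|\le C(K_1/d+N\log N)$.

Direct substitution shows that $g-(W-\tilde W\circ T)$ has $C^2$ norm at most $N^{1/5}$ in the layer. So for $d\le d_2$ the function $W_t$ is a convex combination of $W$ and $\tilde W\circ T$, up to a negligible term. For $d\ge d_2$ we have $|g_\pm''|\le N^{1/5}$. This proves (17).

By (17), the *unrestricted* density (16) is log-concave. By (15), outside probability $e^{-N^c}$ the value $z$ is such that the box with $K/2$ carries all but a fraction $e^{-N^c}$ of the mass of the box with $K$. Fix such a $z$.

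Move the walls linearly from the smaller box, at time $0$, through the larger one, at time $1$. At time $2N$ the box covers all configurations. Its mass is a log-concave function of time, by Prékopa's theorem [22]. Hence $B$ has probability at least $(1-e^{-N^c})^{2N}$ under the unrestricted law.

Let $z^+$ be the coordinatewise supremum of $z$ over $B$. Sample $x$ from (16) given $z$, and $x^+$ from (16) given $z^+$, in both cases imposing only the *upper* walls of $B$. Each factor $(x_j-x_i)_+^\beta$ is log-supermodular. So the two densities satisfy $p(x\wedge x')p^+(x\vee x')\ge p(x)p^+(x')$, and the Holley–Preston theorem [21] gives a coupling with $x\le x^+$. We include $z$ and $z^+$ among the coordinates. Outside probability $e^{-N^c}$, both configurations, and the segment between them, lie in the closure of $B$.

Let $\phi_0(x)=m(x/K)^{-\gamma}$, where $0<\gamma\le1/4$ and $m$ is smooth and nondecreasing, with $m=1$ on $[0,1]$ and $m(s)=s$ for $s\ge2$. Put $\phi=\phi_0\chi(4x/n)$ and

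$$Y(x)=\frac1\beta\sum_i\phi'(x_i)+\sum_{i<j}\phi[x_i,x_j]-\sum_i\phi(x_i)W_t'(x_i).$$

Integration by parts along $\sum\phi(x_i)\partial_i$ shows that $Y$ has mean zero under the unrestricted law. There is no boundary term at $0$, and $W_t'e^{-\beta W_t}$ is integrable there, since $W_t$ is convex and tends to $+\infty$. As $Y\ge-N^C$, it follows that $\mathbb EY(x)\le e^{-N^c}$. For $x^+$ the upper walls contribute a nonnegative flux, so $\mathbb EY(x^+)\ge0$.

Differentiation gives $\partial_iY=\mathcal A\phi(x_i)-\phi W_t''(x_i)$, where

$$\mathcal A\phi(x_i)=\frac{\phi''(x_i)}\beta+\sum_{j\ne i}\frac{\phi(x_j)-\phi(x_i)-\phi'(x_i)(x_j-x_i)}{(x_j-x_i)^2}-\phi'(x_i)W_t'(x_i).$$

This has no singularity at collisions, and $|\mathcal A\phi|\le N^C$ always. On $B$, for $x_i\le n$, we have

$$|\mathcal A\phi_0(x_i)|\le C\gamma\,\phi_0(x_i)/(x_i+K),$$

with $C$ independent of $\gamma$ and $\epsilon$. To check this, split the sum at $|x_j-x_i|=(x_i+K)/2$.

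* The near terms are bounded by Taylor's formula, since $|\phi_0^{(j)}|\le C\gamma\phi_0(x+K)^{-j}$ for $j=1,2$.
* In the far terms use $|\phi_0(x_j)-\phi_0(x_i)|\le C\gamma\phi_0(x_i)(\varrho^{1/2}+\varrho^{-1/2})$, where $\varrho=(x_j+K)/(x_i+K)$.
* What remains is $\phi_0'(x_i)\big(\sum_{\rm far}(x_i-x_j)^{-1}-W_t'(x_i)\big)$. It vanishes for $x_i\le K$, and otherwise the bracket is bounded, by (17).

The same splitting gives $|\mathcal A(\phi_0-\phi)|\le C(K/n)^\gamma/n$ for $x_i\le n$. For $x_i\ge n$ we have directly $\mathcal A\phi\le Cn(K/n)^\gamma/x_i^2$. Now fix $\gamma$ so small that (17) yields, on $B$,

$$\partial_iY\le-\tfrac12\phi W_t''(x_i)+C(K/n)^\gamma\frac n{(n+x_i)^2},$$

and take $\epsilon=\kappa\gamma/10$.

Let $D(s)=\#\{i:x_i\le s<x_i^+\}$, which is at most $4K$ when both configurations are in $B$. Integrate the last inequality along the segment from $x$ to $x^+$. On the exceptional event use $\partial_iY\le-\phi W_t''+N^C$. Since $\mathbb E[Y(x^+)-Y(x)]\ge-e^{-N^c}$, we obtain

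$$\mathbb E\int D\,\phi\,W_t''\,ds\le CK(K/n)^\gamma .$$

On the support of $g_\pm'$ we have $\phi\ge c(Kd_1/nd_2)^\gamma$. There (11) and (17) also give $|g_\pm'|\le CK^2W_t''$. Therefore

$$\mathbb E|G_\pm(x^+)-G_\pm(x)|\le\beta\,\mathbb E\int D|g_\pm'|\le CK^3(d_2/d_1)^\gamma\le N^{-c}.$$

The law of $x^+$ does not depend on $z$. By (12), restoring the lower walls changes $\mathbb EG_\pm(x)$ by at most $e^{-N^c}$. This proves (14), and with it the proposition. ∎

## 3. Local eigenvalue correlations

We first apply Proposition 2 with $N\le N'\le2N$, $\ell=N^{-\kappa}$ and $A=N^{\kappa/32}$. Here tameness follows from Lemma 1. Any two gases of the same type are then within $CN^{-c}$ in total variation on $I_\ell$.

Summing over successive doublings of $N$ shows that, on each fixed unfolded window, the laws form a Cauchy sequence. Their limits are consistent. They define a point process $\Pi$ that depends only on $\beta$ and on the type of the gas. For all $N'\ge N$,

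$$\text{the unfolded }P_{N'}\text{ and }\Pi\text{ are within }CN^{-c}\text{ in total variation on }N^\tau I_{N^{-\kappa}}.\tag{18}$$

### 3.1 Origin scaling limit and the Hua–Pickrell law

To identify $\Pi$ at $E=0$, consider the circular Jacobi ensemble. Its density on $(-\frac12,\frac12)^N$ is proportional to $\prod|\sin\pi u_i|^{\alpha\beta}\prod_{i<j}|\sin\pi(u_i-u_j)|^\beta$. It has the form (7), because $\log(\sin\pi(u-u')/(u-u'))$ is smooth when one variable lies in $\mathcal U$.

It also satisfies Lemma 1. For $\alpha=0$ and $Z=\prod(1-e^{2\pi iu_j})$ one has [23]

$$\mathbb E|Z|^te^{t'\arg Z}=\prod_{j=0}^{N-1}\frac{\Gamma(1+\beta j/2)\,\Gamma(1+\beta j/2+t)}{|\Gamma(1+\beta j/2+(t+it')/2)|^2}\le N^C\qquad(t>-1,\ t'\in\mathbb R).$$

By rotation invariance this gives exponential tails for $h$ at the points of $N^{-1}\mathbb Z$, and hence for $\sup|h|$. It also replaces (6). The bound on gaps follows as before, from Bernstein's inequality. So $\Pi$ is the scaling limit of the circular Jacobi ensemble, which is the Hua–Pickrell process [6].

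To reach all windows of $o(N)$ levels we need tameness with a bounded constant. The obstacle is that changes of variables must fix the origin. We overcome it by using (18) there.

**Lemma 3.** *At every $E$, the gas (7) obtained from (1) fails to be $A$-tame with probability at most $CA^{-c}+N^{-c}$. Here $C,c$ do not depend on $r$, and $N$ is large in terms of $r$.*

*Proof.* In this proof $N$ denotes the number of levels. Let $C\le R\le N^{1/2}$. Let $\mathcal E_R$ be the event that the configuration is $N^{1/100}$-regular and

$$|h(\lambda)-h(0)|\le C(R+N|\lambda|)^{1/2}\quad\text{for all }\lambda.$$

Then $P_N(\mathcal E_R^c)\le CR^{-c}$. Indeed, for dyadic $L\in[R,N^{1/2}]$, the increments of $h$ over $|\lambda|\le L/N$ are functions of the unfolded points in $[-CL,CL]$. By (18), their law is within $CL^{-c}$ of their law in the ensemble with $\lfloor L^2\rfloor$ levels. In that ensemble Lemma 1 bounds them by $L^{1/2}$. For $N|\lambda|\geq N^{1/2}$ regularity suffices.

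Let $v$ be real and supported in a fixed compact set, with $v(0)=0$ and $|v'|\le N/2$. The change of variables $\lambda\mapsto\lambda+v/N$ and Taylor's formula give

$$\mathbb Ee^{\mathcal Y(v)-CQ(v)}\le1,\qquad Q(v)=\frac1{N^2}\sum_{i,j}|v[\lambda_i,\lambda_j]|^2+\frac1{N^2}\sum_i|v[\lambda_i,0]|^2+\frac1N\sum_i|v(\lambda_i)|^2.\tag{19}$$

Let $\eta=\operatorname{Im}z\ge N^{-1/10}$ and $\varpi=\sqrt{(z-a)(z-b)}$. For $f=\eta/(\lambda-z)$, formula (4) gives

$$v_z=\frac{\eta}{\varpi S(\lambda)(\lambda-z)},\qquad \Xi v_z=-f-\frac\eta\varpi.$$

We claim that, on regular configurations,

$$|v_z(0)|\le C,\qquad Q(v_z)\le C,\qquad\mathcal Y(v_z)=-\beta\eta\,\mathcal C'(z)+O(1).$$

For large $|z|$ this is clear, since $v_z$ is bounded in $C^3$. For bounded $z$ use

$$|v_z[\lambda,\lambda']|\le\frac{C\eta}{|\varpi||\lambda-z||\lambda'-z|},\qquad\frac\eta N\sum_i|\lambda_i-z|^{-2}\le C|\varpi|,\qquad|\varpi|\ge c\sqrt\eta .$$

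The double integral in (5) is $o(1)$ by integration by parts. The term with $\alpha$ is bounded because $\int v_z[\lambda,0]\rho\,d\lambda=\Xi v_z(0)+v_z(0)V'(0)$.

Next let $v_R=\chi(N\lambda/R)$ and $x_i=N\lambda_i$. On $\mathcal E_R$, at most $CL$ of the $x_i$ lie in $[-L,L]$ for every $L\ge R$. Moreover, $|\sum_{|x_j|>4R}(x-x_j)^{-1}|\le C$ for $|x|\le2R$. The first line of (5) then gives $|\mathcal Y(v_R)|\le CR$. We also have $Q(v_R)\le C$, since

$$N^{-1}|v_R[\lambda_i,\lambda_j]|\le\frac{CR}{(R+|x_i|)(R+|x_j|)}.$$

Apply (19), with both signs, to the real and imaginary parts of $v_z-v_z(0)v_R$. This gives $\|1_{\mathcal E_R}\,\eta\,\mathcal C'(z)\|_{L^8}\le CR$, uniformly in $z$.

Now translate $E$ to $0$ and rescale by $r$, which preserves this bound. By subharmonicity of $|\mathcal C'|^8$,

$$\sup_z\frac{\eta^{10}|\mathcal C'(z)|^8}{(1+|z|)^4}\le C\iint\frac{\eta^8|\mathcal C'(z)|^8}{(1+|z|)^4}\,d^2z .$$

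Here the integral is over the heights just treated, and the supremum is over heights at least twice the smallest of them. On $\mathcal E_R$ the right side has mean at most $CR^8$. At smaller heights, regularity gives $|\mathcal C'|\le CN^{1/100}/\eta\le\eta^{-5/4}$.

So, outside probability $CR^{-c}$, we have $|\mathcal C'(z)|\le R^2\eta^{-5/4}(1+|z|)^{1/2}$ throughout the upper half-plane. Integration gives

$$|\mathcal C(z)-\mathcal C(i)|\le CR^2\eta^{-1/4}(1+|z|)^{1/2}.$$

We have $\pi h=\operatorname{Im}\mathcal C(\cdot+i0)$. Lifting the interval of integration to a height equal to its length proves (8), with $A=CR^2$ and $\pi\bar h=\operatorname{Im}\mathcal C(i)$. The smooth change of variable $F$ only alters $C$. ∎

### 3.2 Bulk and soft-edge scaling limits, and the mesoscopic bound

In the bulk and at the edge we compare with $V=\lambda^2/4$, $\alpha=0$. This identifies $\Pi$ as Sine$_\beta$ [4] and as Airy$_\beta$ [5], respectively.

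We can now prove (i) in all three regimes. Let $\ell\ge N^{-\kappa}$ and take $A=\ell^{-1/32}$. By Proposition 2 and Lemma 3, the ensembles with $N$ and $2N$ levels are within $C\ell^c$ on $N^\tau I_\ell$. At the $j$-th doubling, the same unfolded window has $2^{-j\tau}\ell$ in place of $\ell$. The errors therefore form a geometric series, until (18) applies. This gives $d_{TV}(P_{N,\ell},\Pi_{N,\ell})\le C\ell^c$.

Next apply Proposition 2 to two copies of $P_N$, and average over $\tilde{\mathcal G}$ only. This gives $\mathbb E\,d_{TV}(P_{N,\ell}(\cdot|\mathcal G),P_{N,\ell})\le C\ell^c$. For $\ell<N^{-\kappa}$, enlarge the window to $\ell=N^{-\kappa}$. Part (i) follows.

### 3.3 Macroscopic windows

Fix $\ell<\ell_*$. For an integer $k$, let $P^{(k)}$ be the law of the unfolded ensemble with $kN$ levels on $N^\tau I_\ell$. By (i), it is within $Ck^{-c}$ of $\Pi_{N,\ell}$. By Proposition 2 and Lemma 3,

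$$P_{N,\ell}(\mathcal E)\le e^{CA^2}P^{(k)}(\mathcal E)+CA^{-c}+o(1),$$

and the same holds with the two laws exchanged. Here $C$ is independent of $k$, and $o(1)$ refers to $N\to\infty$ with $k$ and $A$ fixed. Letting $N\to\infty$, then $k\to\infty$, then $A\to\infty$ proves (ii).

For (iii), take $f\in C_c^\infty(0,\ell)$ and consider the statistic $\sum f(u_i)-N\int f\sigma$. Under $P^{(k)}$ it equals $\int f_k\,dh$, where $f_k=f(k^\tau F)$. Let $v_k$ be given by (4) for $f_k$.

Suppose that $v_k(0)=0$. Then integration by parts along $v_k$ is permitted. By (5) and Lemma 1, the characteristic function of the statistic satisfies $\varphi'=(im_k-t\Sigma_k)\varphi+o(1)$, with a constant $m_k$. The statistic is thus asymptotically Gaussian. Its variance is given by the classical formula (cf. [24])

$$\Sigma_k(f)=\frac1\beta\int v_kf_k'\rho=\frac1{\beta\pi^2}\iint\log\left|\frac{\sin\frac{\vartheta+\vartheta'}2}{\sin\frac{\vartheta-\vartheta'}2}\right|df_k\,df_k,\qquad\lambda=a+(b-a)\sin^2\frac\vartheta2 .$$

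As $k\to\infty$, $\Sigma_k$ tends to a form $\Sigma_\infty$. Its kernel is $-\log|u-u'|$ in the interior and $\log|(\sqrt u+\sqrt{u'})/(\sqrt u-\sqrt{u'})|$ at the edge.

The form $\Sigma_1-\Sigma_\infty$ has infinite rank. Indeed, $\rho\,d\lambda$ is a positive multiple of $S(\lambda)\sin^2\vartheta\,d\vartheta$. So $u(\vartheta)$ continues to a strictly increasing analytic function on $(0,2\pi)$. Fix $\vartheta'\in(0,\pi)$. The mixed derivative of the kernel of $\Sigma_1-\Sigma_\infty$ is then analytic in $\vartheta\in(0,2\pi)$, except for a double pole at $2\pi-\vartheta'$. Different values of $\vartheta'$ give different poles, and hence linearly independent functions.

Consequently $\Sigma_1-\Sigma_\infty$ is definite on some three-dimensional space of test functions. For each $k$, choose a unit vector $f$ in that space with $v_1(0)=v_k(0)=0$. For large $k$ the two Gaussian limits have bounded variances that differ by at least $c$. Their distance in total variation is therefore at least some $c'>0$, independent of $k$.

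By lower semicontinuity, $\liminf_Nd_{TV}(P_{N,\ell},P^{(k)})\ge c'$. Hence $\liminf_Nd_{TV}(P_{N,\ell},\Pi_{N,\ell})\ge c'-Ck^{-c}$, which is positive for large $k$. This proves (iii) and completes the proof of the theorem. ∎

## 4. Concluding remarks

For regular one-cut polynomial potentials and every $\beta>0$, the principle of [1] holds in the following strong form.

(i) The Dyson density and $\alpha$ determine, asymptotically, the law of every statistic of $o(N)$ consecutive levels at the singularity, in the bulk or at a soft edge. The distant spectrum has no influence on it.

(ii) The scale $o(N)$ cannot be enlarged. On the macroscopic windows of the theorem, however, the finite ensemble and the universal process still have the same asymptotically negligible events.

We have not optimized the exponent $\theta$. Our hypotheses on $V$ are stronger than those needed for weak convergence in [12]. The multicritical edges considered in [1] are not covered, because the rigidity estimates behind Lemma 1 assume square-root edges. At $\beta=2$ those edges are now known to be governed by the Painlevé I hierarchy [25].
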